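Claude

*Autonomous unpublished manuscript*

A SUM-OF-SQUARES PROOF OF THE RATE BOUNDS FOR CYCLIC COORDINATE DESCENT ON M-MATRICES

**Abstract.** Cyclic coordinate descent (CCD) is asymptotically faster than randomized coordinate descent (RCD) on quadratic problems whose Hessian is an irreducible M-matrix. Gürbüzbalaban, Ozdaglar, Parrilo and Vanli derived this from a two-sided bound on the spectral radius of the CCD iteration, in which the lower bound is attained exactly for consistent orders. Their proof, like the earlier analysis of Varga, rests on the convexity of the spectral radius along a family of matrices. In this paper, we prove the full theorem by completing one square. The resulting identity expresses the gap in the lower bound as a sum of squares over the edges of the graph of the Hessian, and a consistent order can be read off when these squares vanish. Beyond elementary linear algebra, we use only the existence of one Perron eigenvector.

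## 1. Introduction.

We consider coordinate descent with exact line search for the problem

$$\min_{x\in\mathbb{R}^n}\ \tfrac12 x^TAx, \tag{1.1}$$

where $A$ is positive definite. The *cyclic* method (CCD) visits the coordinates in a fixed order, and the *randomized* method (RCD) samples them independently. The general guarantees for RCD [9] are stronger than those for CCD [2], and on some problems CCD is slower by a factor of order $n^2$ [12]. Gürbüzbalaban, Ozdaglar, Parrilo and Vanli [4] showed that the comparison is reversed when the off-diagonal entries of $A$ are nonpositive (see [5] for a later comparison with random permutations).

Scale $A$ so that $A=I-L-L^T$ with $L$ strictly lower triangular. Let $\mu$ be its smallest eigenvalue and $C$ the iteration matrix of CCD. The main theorem of [4] (Theorem 4.10 there) states that, for an irreducible M-matrix,

$$(1-\mu)^2\le\rho(C)\le\frac{1-\mu}{1+\mu},$$

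and that the lower bound is attained exactly when $A$ is consistently ordered. As a statement about the Gauss–Seidel method, this goes back to Varga's work on a conjecture of Young; see [13] and [14, Chapter 4].

The difficulty lies in the lower bound and its equality case. The proofs in [4, 14] study the whole function $t\mapsto\rho(e^tL+e^{-t}L^T)$ and show that it is either constant or has a strict minimum at $t=0$. In [4, Lemma 4.9], this is done by writing the spectral radius as a limit of roots of traces, expanding the traces into closed walks, and pairing each walk with its reversal. Strictness must then be carried through the limit. The inequality can also be deduced from Kingman's log-convexity theorem [8], or from Schwenk's comparison of a nonnegative matrix with its geometric symmetrization [11]. These routes move the work into the cited theorem, and they additionally need an analysis of its equality case (cf. [10]).

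In this paper, we remove this step altogether. We compare a Perron vector $z$ of $C$ with a unit eigenvector $v$ of $A$ for $\mu$. With $s=\sqrt{\rho(C)}$, a three-line computation gives

$$s\,\bigl(s-(1-\mu)\bigr)=\sum_{i>j}L_{i,j}\,z_iz_j\left(s\,\frac{v_i}{z_i}-\frac{v_j}{z_j}\right)^2. \tag{1.2}$$

This one formula yields the lower bound and, in the case of equality, the consistent order. The proof needs no convexity theorem, walk expansion, limit or inverse-positivity theorem, and it applies the Perron–Frobenius theorem only once, in its weak form.

Dividing by a positive eigenvector and completing the square is a known device. For symmetric operators it is the Picone identity, or ground state representation [6, Proposition 3.2], and the same rescaling appears in Altenberg's Rayleigh formula for nonsymmetric matrices [1]. Our contribution is to apply it to the CCD eigenvector, where it settles the inequality and the equality case together. For the upper bound we keep the short argument of [4]. Ordering vectors, and their use to verify consistency, are due to Young [15].

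**Outline:** Sections 2 and 3 recall the two methods and their rates. Section 4 proves the main theorem (Theorem 4.5), together with its companions for 2-cyclic and non-frustrated matrices. Section 5 illustrates (1.2) on an example, and Section 6 concludes.

**Notation:** Inequalities between vectors or matrices are entrywise. We write $\rho(\cdot)$ for the spectral radius and $\|\cdot\|$ for the Euclidean norm. The *graph of $A$* is the undirected graph on $\{1,\dots,n\}$ whose edges are listed in $E=\{(i,j): i>j,\ A_{i,j}\ne0\}$. A symmetric matrix is *irreducible* when its graph is connected.

## 2. Coordinate Descent Methods.

We work under the following normalization, which can always be reached by rescaling the variables.

ASSUMPTION 1. *The matrix $A$ is symmetric, has unit diagonal, and has smallest eigenvalue $\mu>0$.*

Exact minimization along coordinate $i$ replaces $x_i$ by $x_i-(Ax)_i$. An *epoch* consists of $n$ such steps. Write $A=I-L-L^T$ as above.

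- CCD uses the order $1,\dots,n$. An epoch maps $x$ to the solution $y$ of $y=Ly+L^Tx$, so its iteration matrix is
$$C=(I-L)^{-1}L^T.$$
- RCD draws each index uniformly and independently. An epoch multiplies the expected iterate by
$$R=\left(I-\tfrac1nA\right)^n.$$

## 3. Comparing the Rates of CCD and RCD.

### 3.1. Asymptotic Rates.

As in [4], the asymptotic worst-case rates of the two methods are

$$\mathcal R(C)=-\log\rho(C),\qquad \overline{\mathcal R}(R)=-\log\rho(R).$$

Since $\operatorname{tr}A=n$, the eigenvalues of $A$ lie in $[\mu,n]$, and therefore

$$\rho(R)=\left(1-\frac{\mu}{n}\right)^n. \tag{3.1}$$

The comparison thus reduces to estimating $\rho(C)$ in terms of $\mu$.

### 3.2. A Motivating Example.

Take $n=2$ and $L_{2,1}=\delta\in(0,1)$. Then $1-\mu=\delta$ with eigenvector $v=(1,1)^T/\sqrt2$, and $\rho(C)=\delta^2$ with eigenvector $z=(1,\delta)^T$. The lower bound is attained, and the ratios $g_i=v_i/z_i$ satisfy $g_1=\sqrt{\rho(C)}\,g_2$. For a general graph, (1.2) measures how far this relation fails on each edge.

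## 4. Why Deterministic Orders Outperform Randomized Sampling.

In this section, we treat the three classes of matrices considered in [4]. For complex $\alpha\ne0$, let

$$B(\alpha)=\alpha L+\alpha^{-1}L^T,\qquad B=B(1)=I-A.$$

The largest eigenvalue of $B$ is $1-\mu$. Multiplying by $I-L$ shows that, for $s\neq0$,

$$Cz=s^2z\quad\Longleftrightarrow\quad s^2z=s^2Lz+L^Tz\quad\Longleftrightarrow\quad B(s)z=sz. \tag{4.1}$$

### 4.1. Convergence Rate of CCD for 2-Cyclic Matrices.

#### 4.1.1. Definition & Properties.

DEFINITION 4.1. *The matrix $A$ is 2-cyclic if its graph is bipartite. It is consistently ordered if the eigenvalues of $B(\alpha)$ do not depend on $\alpha\ne0$.*

These are Definitions 4.2 and 4.3 of [4] for a matrix with unit diagonal. (The factor $\alpha^{-1}$ is misprinted as $\alpha$ in the latter definition; the proofs there use $\alpha^{-1}$.)

#### 4.1.2. Convergence Rates.

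The next result is due to Young [15] and contains [4, Theorem 4.5]. We recall the classical proof for completeness; the main theorem does not depend on it.

THEOREM 4.2. *Let $A$ satisfy Assumption 1 and be consistently ordered. Then $\rho(C)=(1-\mu)^2$.*

*Proof.* By (4.1), the nonzero eigenvalues of $C$ are the squares of the nonzero eigenvalues of $B$, so $\rho(C)=\rho(B)^2$. Since $B(-1)=-B$, the spectrum of $B$ is symmetric about zero, so $\rho(B)=1-\mu$. ∎

### 4.2. Convergence Rate of CCD for Irreducible M-Matrices.

#### 4.2.1. Definition & Properties.

For positive definite matrices, the definition of an M-matrix reduces to a sign condition.

DEFINITION 4.3. *A matrix $A$ satisfying Assumption 1 is an M-matrix if $L\ge0$.*

The only result we quote is the weak form of the Perron–Frobenius theorem.

LEMMA 4.4 ([7, Theorem 8.3.1]). *For every square matrix $M\ge0$, there is a nonzero vector $z\ge0$ with $Mz=\rho(M)z$.*

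#### 4.2.2. Convergence Rates.

We now prove the main theorem.

THEOREM 4.5. *Let $n\ge2$, and let $A$ be an irreducible M-matrix satisfying Assumption 1. Then*

$$(1-\mu)^2\le\rho(C)\le\frac{1-\mu}{1+\mu}. \tag{4.2}$$

*Moreover, $\rho(C)=(1-\mu)^2$ if and only if $A$ is consistently ordered.*

*Proof.* We have $C=(I+L+\dots+L^{n-1})L^T\ge LL^T\ge0$. Since $L\neq0$, the trace of $C$ is positive, so $\rho(C)=s^2$ for some $s>0$. Lemma 4.4 and (4.1) give a nonzero $z\ge0$ with

$$s^2z=s^2Lz+L^Tz. \tag{4.3}$$

If $z_i=0$, then row $i$ of (4.3) forces $z_j=0$ for every neighbor $j$ of $i$. The graph is connected, so all entries of $z$ are positive.

*Upper bound.* The inner product of (4.3) with $z$ is

$$s^2\|z\|^2=\tfrac12(1+s^2)\,z^TBz\le\tfrac12(1+s^2)(1-\mu)\|z\|^2,$$

which rearranges to $s^2\le(1-\mu)/(1+\mu)$. In particular, $s<1$ and $\mu<1$.

*Lower bound.* Let $v$ be a real unit vector with $Av=\mu v$, and put $g_i=v_i/z_i$. Multiply row $i$ of (4.3) by $g_i^2z_i$ and sum over $i$. Since $\sum_i g_i^2z_i^2=1$, we get

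$$s^2=\sum_{(i,j)\in E}L_{i,j}\,z_iz_j\,\bigl(s^2g_i^2+g_j^2\bigr).$$

On the other hand,

$$1-\mu=v^TBv=\sum_{(i,j)\in E}L_{i,j}\,z_iz_j\cdot 2g_ig_j.$$

Subtracting $s$ times the second equation from the first yields

$$s\,\bigl(s-(1-\mu)\bigr)=\sum_{(i,j)\in E}L_{i,j}\,z_iz_j\,(sg_i-g_j)^2. \tag{4.4}$$

All the weights $L_{i,j}z_iz_j$ are positive. Hence $s\ge1-\mu>0$, which proves the lower bound.

*Equality.* Suppose $s=1-\mu$. By (4.4), $g_j=sg_i$ for every $(i,j)\in E$. By connectivity, $g_i=g_1s^{-h_i}$ for some integers $h_i$, and $g_1\ne0$ because $v\neq0$. As $0<s<1$, comparing exponents gives

$$h_i=h_j+1\qquad\text{for all }(i,j)\in E. \tag{4.5}$$

Conjugation by $D=\operatorname{diag}(\alpha^{h_1},\dots,\alpha^{h_n})$ multiplies entry $(i,j)$ by $\alpha^{h_i-h_j}$. Thus $DBD^{-1}=B(\alpha)$ for every $\alpha\neq0$, and $A$ is consistently ordered.

Conversely, suppose $A$ is consistently ordered. By (4.1), $s$ is an eigenvalue of $B(s)$, and hence of $B$. Therefore $s\le1-\mu$, and the lower bound is attained. ∎

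The proof also identifies the best cyclic orders.

REMARK 1. Changing the order replaces $A$ by $PAP^T$ for a permutation matrix $P$. This preserves $\mu$ and the hypotheses, so (4.2) holds for every order. By the proof, an order attains the lower bound exactly when (4.5) has an integer solution, that is, an ordering vector in the sense of Young. The parity of $h_i$ then 2-colors the graph. Conversely, if the graph is bipartite, we can list one color class before the other and give the two classes the labels $0$ and $1$. Hence some order attains the lower bound if and only if $A$ is 2-cyclic.

REMARK 2. Both inequalities in (4.2) remain true for reducible M-matrices. Indeed, $A$ and $C$ split into blocks $A_k$ and $C_k$ along the components of the graph, each with its inherited order. If $\mu_k$ is the smallest eigenvalue of $A_k$, then $\mu=\min_k\mu_k$ and $\rho(C)=\max_k\rho(C_k)$. Every block satisfies (4.2), including an isolated vertex, for which $\mu_k=1$ and $C_k=0$. Both bounds are decreasing functions on $(0,1]$, so the claim follows by maximizing over $k$.

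We next recover the comparison with RCD given in [4, Corollaries 4.11 and 4.12].

COROLLARY 4.6. *Under the hypotheses of Theorem 4.5,*

$$1<\nu_n<\left(1+\frac{\log(1+\mu)}{-\log(1-\mu)}\right)\nu_n\le\frac{\mathcal R(C)}{\overline{\mathcal R}(R)}\le2\nu_n,\qquad\text{where}\quad \nu_n=\frac{\log(1-\mu)}{n\log(1-\mu/n)}.$$

*The last inequality is an equality exactly when $A$ is consistently ordered. The ratio of the rates tends to $2$ as $\mu\to0^+$.*

*Proof.* Bernoulli's inequality $(1-\mu/n)^n>1-\mu$ gives $\nu_n>1$. The bounds on the ratio and the equality case follow by taking logarithms in (3.1) and (4.2). As $\mu\to0^+$, the factor in parentheses tends to $2$, while $1<\nu_n\le-\log(1-\mu)/\mu\to1$. ∎

### 4.3. Convergence Rate of CCD for Non-frustrated Matrices.

#### 4.3.1. Definition & Properties.

DEFINITION 4.7. *The matrix $A$ is non-frustrated if every cycle of its graph has an even number of edges with $L_{i,j}<0$.*

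As in [4, Theorem 4.15], this class reduces to M-matrices by a classical change of signs (cf. [3]), which we construct in the proof below.

#### 4.3.2. Convergence Rates.

THEOREM 4.8. *Theorem 4.5 and Corollary 4.6 remain true with "M-matrix" replaced by "non-frustrated matrix".*

*Proof.* Fix a spanning tree of the graph. Working outward from a root, choose signs $\sigma_i=\pm1$ so that $\sigma_i\sigma_jL_{i,j}>0$ on every tree edge. Any other edge forms a cycle with tree edges. The product of the numbers $\sigma_i\sigma_jL_{i,j}$ around this cycle equals the product of the $L_{i,j}$, which is positive. Hence $\sigma_i\sigma_jL_{i,j}>0$ on that edge too.

With $S=\operatorname{diag}(\sigma_1,\dots,\sigma_n)=S^{-1}$, the matrix $SAS$ is therefore an irreducible M-matrix satisfying Assumption 1. Replacing $L$ by $SLS$ conjugates $A$, $C$, $R$ and every $B(\alpha)$ by $S$. Their spectra are unchanged, so the conclusions for $SAS$ hold for $A$. ∎

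## 5. A Numerical Example.

We illustrate (4.4) in exact arithmetic on the triangle, which has no consistent order. Let $n=3$ and $L_{2,1}=L_{3,1}=L_{3,2}=1/20$. Then $1-\mu=1/10$ and $v=(1,1,1)^T/\sqrt3$. The eigenvalues of $C$ are $1/64$, $0$ and $-1/125$, so $s=1/8$, and $z=(16,4,1)^T$ solves (4.3). Each of the three edges contributes $1/960$ to the right-hand side of (4.4), and the left-hand side is

$$\frac18\left(\frac18-\frac1{10}\right)=\frac1{320}=\frac{3}{960}.$$

The bounds (4.2) read $1/100<1/64<1/19$.

## 6. Conclusion.

In this paper, we proved the bounds of [4] on the rate of CCD, including their equality case, from a single eigenvector equation. Pairing that equation with $z$ gives the upper bound. Pairing it with $(v_i^2/z_i)_i$ gives the lower bound with an explicit remainder, which vanishes exactly for consistent orders.

## REFERENCES

[1] L. Altenberg, *An extension of the Rayleigh quotient to the spectral radius of asymmetric nonnegative matrices*, manuscript, 2019.

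[2] A. Beck and L. Tetruashvili, *On the convergence of block coordinate descent type methods*, SIAM Journal on Optimization, 23 (2013), pp. 2037–2060.

[3] G. M. Engel and H. Schneider, *Cyclic and diagonal products on a matrix*, Linear Algebra and its Applications, 7 (1973), pp. 301–335.

[4] M. Gürbüzbalaban, A. Ozdaglar, P. A. Parrilo, and N. D. Vanli, *When cyclic coordinate descent outperforms randomized coordinate descent*, in Advances in Neural Information Processing Systems, 2017, pp. 6999–7007. Statement numbers refer to the long version.

[5] M. Gürbüzbalaban, A. Ozdaglar, N. D. Vanli, and S. J. Wright, *Randomness and permutations in coordinate descent methods*, arXiv:1803.08200, (2018).

[6] S. Haeseler and M. Keller, *Generalized solutions and spectrum for Dirichlet forms on graphs*, arXiv:1002.1040, (2010).

[7] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

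[8] J. F. C. Kingman, *A convexity property of positive matrices*, The Quarterly Journal of Mathematics, 12 (1961), pp. 283–284.

[9] Y. Nesterov, *Efficiency of coordinate descent methods on huge-scale optimization problems*, SIAM Journal on Optimization, 22 (2012), pp. 341–362.

[10] R. D. Nussbaum, *Convexity and log convexity for the spectral radius*, Linear Algebra and its Applications, 73 (1986), pp. 59–122.

[11] A. J. Schwenk, *Tight bounds on the spectral radius of asymmetric nonnegative matrices*, Linear Algebra and its Applications, 75 (1986), pp. 257–265.

[12] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, arXiv:1604.07130, (2016).

[13] R. S. Varga, *Orderings of the successive overrelaxation scheme*, Pacific Journal of Mathematics, 9 (1959), pp. 925–939.

[14] R. S. Varga, *Matrix Iterative Analysis*, 2nd ed., Springer, 2000.

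[15] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
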